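\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Random Polynomials with Equilibrium Roots]{The Circle Minimizes the Expected Log Maximum of Random Polynomials with Equilibrium Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the polynomials $P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$ whose roots are drawn independently from the equilibrium measure of a compact planar set $K$ of capacity one. For the unit circle, Tucci and Whiting showed that the log maximum magnitude has a limit law on the scale $s_N=(\sum_{k\le N}n_k^2)^{1/2}$ when $\max_{k\le N}n_k=o(s_N)$. We prove that the circle is extremal. For every $K$, every $N$ and all multiplicities, $\log\max_K|P_N|$ dominates its counterpart on the circle in the increasing convex order. The means differ by at least $\delta(K)s_N$, with $\delta(K)>0$, unless the equilibrium measure is uniform on a circle. Under the same condition on the multiplicities as for the circle, we extend the limit theorem to regular sets that pass an integral test, which include all continua. Cantor sets show that the gauge in this test cannot be replaced by one of smaller order, and that for simple roots the growth on a regular set can exceed any prescribed $o(N)$.
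\end{abstract}

\maketitle

\section{Introduction}

When a random polynomial is built from its roots, one of the first things to ask is how large it becomes on the set that carries them. Tucci and Whiting \cite{TW}, motivated by random Vandermonde matrices, answered this question for the unit circle $\T$. Given positive integers $n_1,n_2,\ldots$, put
$$
P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k},\qquad d_N=\sum_{k=1}^Nn_k,\qquad s_N^2=\sum_{k=1}^Nn_k^2 .
$$
Their theorem says that for i.i.d. uniform roots, $s_N^{-1}\log\max_\T|P_N|^2$ converges weakly to a positive random variable $I^*$, provided that $\sum_{k\le N}e^{-\epsilon s_N/n_k}\to0$ for each $\epsilon>0$. Since $e^{-\epsilon/a}\le6a^3/\epsilon^3$, this condition is equivalent to
\begin{equation}\label{feller}
\max_{k\le N}n_k/s_N\to0 .
\end{equation}
The limit is the same for all such multiplicities. Here we ask whether the growth can be reduced by changing the set, and on which sets the scale $s_N$ survives.

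The construction is the following. Let $K\subset\C$ be a compact set of positive logarithmic capacity $\cp K$, and let the $z_k$ be i.i.d. according to its equilibrium measure $\mu_K$. Every monic polynomial of degree $d$ has maximum magnitude at least $(\cp K)^d$ on $K$, so we consider the excess
$$
M_N(K):=\log\max_K|P_N|-d_N\log\cp K .
$$
Our main result (Theorem \ref{thm_main}) is that for all $K$, all $N$ and all multiplicities,
\begin{equation}\label{main}
\E\,\Phi(M_N(K))\ \ge\ \E\,\Phi(M_N(\T))\quad\text{for every nondecreasing convex }\Phi .
\end{equation}
Moreover, unless $\mu_K$ is uniform on a circle, the two means differ by at least $\delta s_N$, where $\delta>0$ depends only on $K$. No smoothness or connectedness is assumed. Under \eqref{feller} it follows that
$$
\liminf_{N\to\infty}\frac{\E M_N(K)}{s_N}\ \ge\ \frac{\E I^*}{2}=\sqrt{\pi^3/8},
$$
and this remains true for i.i.d. roots with any law on the outer boundary of $K$ (Corollary \ref{cor_all}).

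In the other direction, Theorem \ref{thm_limit} gives a limit law for $M_N(K)/s_N$ under \eqref{feller} whenever $K$ is regular and passes an integral test. Every continuum passes it. Theorem \ref{thm_cantor} shows that the gauge in the test is of the best possible order, and that regularity alone gives no bound better than $o(N)$ for simple roots.

The closest earlier result known to us is the case $N=1$ of \eqref{main}. It is the inequality of Pritsker and Ruscheweyh \cite[Theorem 2.5]{PR} for the best constant in inequalities for products of polynomials. They replace $K$ by its convex hull, which does not change $\max_{z\in K}|z-z_1|$, and then apply a mean value argument of Solynin to the exterior conformal map. Section \ref{sec_curves} starts from the many-root form of that argument. The reduction to the convex hull, however, breaks down for $N\ge2$, and a general compact set has no exterior conformal map. The main new step is to move all the roots, together with the point where the maximum is attained, between level curves of the Green function by means of a single complex Brownian motion. Monotonicity of averages over such level sets is a classical theme, as in Demailly's Lelong--Jensen formula \cite{Dem}, but we have not seen this coupling elsewhere.

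\section{Random Polynomials on a Compact Set}

\subsection{Notation and a Maximal Inequality}

We use standard potential theory from \cite{Ran,ST}. Write $\mu=\mu_K$, let $\Omega$ be the unbounded component of $\C\setminus K$, and let
$$
g(z):=\int\log|z-w|\,d\mu(w)-\log\cp K
$$
be the Green function. It is nonnegative on $\C$, and positive and harmonic on $\Omega$. The set $K$ is \emph{regular} if $g=0$ on $K$. In that case $g$ is continuous and vanishes outside $\Omega$. Every continuum (connected compact set with more than one point) is regular.

We have $0\le M_N(K)\le d_N\log(\diam K/\cp K)$. The law of $M_N(K)$ is unchanged by similarities, and by replacing $K$ with $\C\setminus\Omega$. We write $m$ for normalized arc length on $\T$ and $B(z,r)$ for a closed disc. In this section $C,C_0,C_1$ are absolute constants. Define
$$
\omega(r):=\sup_z\mu(B(z,r)),\qquad \chi(x):=\sqrt{x\log(e/x)},\qquad J(\rho):=\int_0^\rho\chi(\omega(r))\frac{dr}r .
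$$
Let $a_1,\ldots,a_N\ge0$ satisfy $\sum a_k^2=1$, and put
\begin{align*}
X_N(z)&:=\sum_{k=1}^Na_k\big(\log|z-z_k|-\log\cp K\big),\\
\Delta(z,r)&:=\sum_{k=1}^Na_k\big(\mu(B(z,r))-\1_{B(z,r)}(z_k)\big).
\end{align*}
For $a_k=n_k/s_N$ we have $\max_KX_N=M_N(K)/s_N$. Fix a countable dense set $S\subset K$, so that $\max_KX_N=\sup_SX_N$. For $z,w\in K$,
$$
\log|z-w|=\log\diam K-\int_0^{\diam K}\1_{B(z,r)}(w)\frac{dr}{r}.
$$
If $K$ is regular, subtracting the mean gives
\begin{equation}\label{layers}
X_N(z)=\int_0^{\diam K}\Delta(z,r)\frac{dr}r,\qquad z\in K .
\end{equation}
Since $X_N=-\infty$ at the roots, we look for a one-sided bound.

\begin{lemma}\label{lem_disc}
For every $r>0$ we have $\big\|\sup_{z\in S}\Delta(z,r)^+\big\|_2\le C\chi(\omega(r))$.
\end{lemma}

\begin{proof}
Tile the plane by squares $Q$ of side $r$. Let $Q^*$ be the closed concentric square of side $3r$ and let $p_Q=\mu(Q^*)$. Then $p_Q\le p:=9\omega(r)$ and $\sum_Qp_Q\le16$. We may ignore the squares that miss $S$ or have $p_Q=0$. For the others put $Y_Q=\sup_{z\in S\cap Q}\Delta(z,r)$.

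Discs form a Vapnik--Chervonenkis class. Hence, for fixed points $w_k$, reals $b_k$ and independent uniform signs $\epsilon_k$,
$$
\E\sup_B\Big|\sum_k\epsilon_kb_k\1_B(w_k)\Big|\le C\Big(\sum_kb_k^2\Big)^{1/2},
$$
the supremum being over all discs \cite[Corollary 2.2.8 and Theorem 2.6.4]{VW}. Symmetrization and the choice $b_k=a_k\1_{Q^*}(z_k)$ give $\E Y_Q\le C_1\sqrt{p_Q}$, where we may take $C_1\ge2$.

Let $Y_Q^{(k)}$ be the value of $Y_Q$ when $z_k$ is replaced by an independent copy $z_k'$. Then $Y_Q-Y_Q^{(k)}\le a_k\1_{Q^*}(z_k')$, so
$$
\sum_k\E\Big[\big((Y_Q-Y_Q^{(k)})^+\big)^2\,\Big|\,z_1,\ldots,z_N\Big]\le p_Q .
$$
By \cite[Corollary 3]{BLM}, such a bound implies $\PP(Y_Q>\E Y_Q+u)\le e^{-u^2/(4p_Q)}$ for all $u>0$. For $u\ge2C_1\sqrt p$ we obtain
$$
\PP\big(\max_QY_Q>u\big)\le\sum_Qe^{-u^2/(16p_Q)}\le\frac{16}p\,e^{-u^2/(16p)},
$$
because $x^{-1}e^{-u^2/(16x)}$ increases on $(0,p]$. Take $u_0^2=4C_1^2p+16p\log(1/\omega(r))$. Integrating the tail from $u_0$ gives $\E(\max_QY_Q^+)^2\le u_0^2+256\,\omega(r)$, as required.
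\end{proof}

\begin{lemma}\label{lem_upper}
If $K$ is regular, then $\|\max_KX_N\|_2\le CJ(\diam K)$. If $K$ is a continuum, then $J(\diam K)\le C$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{layers}, Lemma \ref{lem_disc} and Minkowski's inequality, since $\max_KX_N\ge\int X_N\,d\mu=0$.

For the second, scale so that $\cp K=1$. Then $\diam K\le4$. Let $\Psi(u)=u+O(1)$ map $\{|u|>1\}$ conformally onto $\Omega$. For $w\in K$, Koebe's growth theorem applied to $1/(\Psi(1/\zeta)-w)$ gives
$$
|\Psi(u)-w|\ge(|u|-1)^2/|u|\ge\log^2|u| .
$$
Thus $g(z)\le\dist(z,K)^{1/2}$. The means of $g$ over the circles with center $z$ and radii $2r$ and $r$ differ by at least $\mu(B(z,r))\log2$. If $B(z,r)$ meets $K$, both means lie in $[0,\sqrt{3r}]$. Hence $\omega(r)\le3\sqrt r$, and the claim follows because $\chi$ increases on $(0,1]$.
\end{proof}

In particular, for independent uniform points $v_k\in\T$ and any reals $b_k\ge0$,
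\begin{equation}\label{circlebound}
\E\max_{u\in\T}\sum_kb_k\log|u-v_k|\le C_0\Big(\sum_kb_k^2\Big)^{1/2}.
\end{equation}

\subsection{Weak Limits}

From now on $a_k=n_k/s_N$. Let $W$ be the centered Gaussian process on $L^2(\mu)$ with $\E W(f)W(f')=\operatorname{Cov}(f(z_1),f'(z_1))$. Under \eqref{feller}, Lindeberg's theorem shows that the sums $\sum_ka_k(f(z_k)-\E f(z_k))$ converge in law to $W(f)$, jointly for any finite number of functions $f\in L^2(\mu)$. Whenever it is defined, we set $G_K(z):=W(\log|z-\cdot|)$.

\begin{theorem}[Integral Test]\label{thm_limit}
Let $K$ be regular and suppose that
\begin{equation}\label{test}
\int_0^1\sqrt{\omega(r)\log\big(e/\omega(r)\big)}\;\frac{dr}r<\infty,
\end{equation}
as is the case for every continuum. Then $G_K$ has a continuous version on $K$. If \eqref{feller} holds, then
$$
M_N(K)/s_N\Rightarrow\max_KG_K\qquad\text{and}\qquad\E M_N(K)/s_N\to\E\max_KG_K .
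$$
\end{theorem}

\begin{proof}
For $0<\rho<\diam K$ let $\ell_\rho(z,w)=\log\max(|z-w|,\rho)$, and put
$$
X_N^\rho(z)=\sum_ka_k\big(\ell_\rho(z,z_k)-\E\ell_\rho(z,z_k)\big),\qquad G^\rho(z)=W(\ell_\rho(z,\cdot)).
$$
On $K$ the function $X_N^\rho$ is the part $r\ge\rho$ of the integral \eqref{layers}. Since $\ell_\rho$ is Lipschitz, $\E|X_N^\rho(z)-X_N^\rho(z')|^4\le C|z-z'|^4/\rho^4$ for all $z,z'\in\C$. Kolmogorov's tightness criterion on a square containing $K$ shows that $X_N^\rho\Rightarrow G^\rho$ in $C(K)$ under \eqref{feller}, jointly for finitely many $\rho$.

For $\rho'<\rho$, Lemma \ref{lem_disc} and Fatou's lemma now give $\E\max_K(G^{\rho'}-G^\rho)^+\le CJ(\rho)$. By the symmetry of Gaussian laws, $\E\max_K|G^{\rho'}-G^\rho|\le2CJ(\rho)$. As $J(\rho)\to0$, the processes $G^\rho$ converge in mean in $C(K)$. Their limit is a version of $G_K$, because
$$
\big\|\ell_\rho(z,\cdot)-\log|z-\cdot|\big\|_{L^2(\mu)}\le\int_0^\rho\sqrt{\omega(r)}\,\frac{dr}r\le J(\rho).
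$$

By Lemma \ref{lem_disc}, $\E(\max_KX_N-\max_KX_N^\rho)^+\le CJ(\rho)$. Letting $N\to\infty$ and then $\rho\to0$ gives
$$
\limsup_N\PP\big(\max_KX_N\ge x\big)\le\PP\big(\max_KG_K\ge x\big).
$$
Restricting $X_N$ to finite sets that increase to $S$ gives
$$
\liminf_N\PP\big(\max_KX_N>x\big)\ge\PP\big(\max_KG_K>x\big).
$$
This proves weak convergence. The means converge by the $L^2$ bound of Lemma \ref{lem_upper}.
\end{proof}

For $K=\T$ and $0\le x\le1$, the Fourier series of the logarithm gives
$$
\E\,G_\T(1)G_\T(e^{2\pi ix})=\sum_{j\ge1}\frac{\cos2\pi jx}{2j^2}=\frac{\pi^2}2\Big(x^2-x+\frac16\Big).
$$
This is the covariance of the stationary process $\pi(W^o_x-\int_0^1W^o_y\,dy)$, where $W^o$ is the standard Brownian bridge (see \cite{Wat}). Since $\PP(\max W^o>y)=e^{-2y^2}$, we find that under \eqref{feller}
\begin{equation}\label{constant}
\lim_{N\to\infty}\E M_N(\T)/s_N=\E I^*/2=\sqrt{\pi^3/8}\approx1.969 .
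\end{equation}

\section{Lower Bound for $M_N(K)$}

For bounded random variables, write $Y\succeq Y'$ if $\E\Phi(Y)\ge\E\Phi(Y')$ for every nondecreasing convex $\Phi:\R\to\R$. By Jensen's inequality, this holds if in some coupling a conditional expectation of $Y$ is at least $Y'$. We first compare $K$ with a large level curve of its Green function, and then compare that curve with the circle.

\subsection{Transport Between Level Curves}

For $t>0$ let $K_t=\{g\le t\}$ and $\Gamma_t=\{g=t\}$. Let $h=\partial_xg-i\partial_yg$. This function is holomorphic in $\Omega$, and $\re(h\,dz)=dg$.

Suppose for now that $K$ is regular. Then $K_t$ is compact, its Green function is $(g-t)^+$, its capacity is $e^t\cp K$, and its equilibrium measure is
\begin{equation}\label{levelmeasure}
\mu_t=\frac1{2\pi}|h|\,|dz|\quad\text{on }\Gamma_t .
\end{equation}

Let $Z:[0,\sigma]\to\C$ be continuous with $Z_0=0$. A \emph{lift} of $Z$ from $x$ is a continuous path $\gamma$ in $\Omega\setminus\{h=0\}$ such that $\gamma_0=x$ and
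$$
\int_{\gamma|_{[0,s]}}h\,dz=Z_s,\qquad0\le s\le\sigma .
$$
The integral is defined by local primitives $H$ of $h$. Where $h\ne0$ these primitives are locally invertible, and a lift has the form $\gamma_s=H^{-1}(Z_s+\text{const})$. Hence lifts exist for a short time, and two lifts of $Z$ that agree at one time agree at all times. Also $g(\gamma_s)=g(x)+\re Z_s$.

Let $\Sigma_x$ be the set of integrals of $h\,dz$ along paths in $\Omega$ from $x$ to a zero of $h$. It is countable, since the zero set of $h$ and the fundamental group of $\Omega$ are countable.

\begin{lemma}\label{lem_lift}
Let $K$ be regular, $x\in\Omega$ and $h(x)\neq0$. If $g(x)+\re Z_s>0$ and $Z_s\notin\Sigma_x$ for all $s\in(0,\sigma]$, then $Z$ has a lift from $x$.
\end{lemma}

\begin{proof}
Otherwise the maximal lift is defined on an interval $[0,\zeta)$ with $0<\zeta\le\sigma$. The values $g(\gamma_s)$ stay in a compact subset of $(0,\infty)$. By regularity $\gamma$ stays in a compact subset of $\Omega$, so it has a limit point $w\in\Omega$ as $s\uparrow\zeta$.

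Let $H$ be the primitive of $h$ near $w$ with $H(w)=0$. On the boundary of any sufficiently small disc about $w$ we have $|H|\ge\beta$ for some $\beta>0$. Choose $s_0$ such that $\gamma_{s_0}$ is in this disc, $|H(\gamma_{s_0})|<\beta/2$, and $Z$ oscillates by less than $\beta/2$ on $[s_0,\zeta]$. While $\gamma$ is in the disc, $H(\gamma_s)-Z_s$ is constant, so $\gamma$ cannot reach the boundary after time $s_0$. Thus $\gamma_s\to w$, and $Z_\zeta$ is the integral of $h\,dz$ along a path from $x$ to $w$. Since $Z_\zeta\notin\Sigma_x$, we have $h(w)\ne0$. The lift therefore extends to time $\zeta$, a contradiction.
\end{proof}

The next lemma is the heart of the proof. The level curves may split many times between the two levels, but this happens only at zeros of $h$, and Brownian motion does not hit points.

\begin{lemma}\label{lem_transport}
Let $K$ be regular and $0<t<T$, and suppose that $h\ne0$ on $\Gamma_T$. There is a jointly measurable random map $\phi:\Gamma_T\to\Gamma_t$ that almost surely carries $\mu_T$ to $\mu_t$ and satisfies
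\begin{equation}\label{transport}
\E\log|\phi(x)-\phi(y)|-t\ \ge\ \log|x-y|-T
\end{equation}
for all distinct $x,y\in\Gamma_T$.
\end{lemma}

\begin{proof}
Let $Z$ be a complex Brownian motion started at $0$, and let $\sigma$ be the first time at which $T+\re Z_s=t$. This time is almost surely finite. Let $A$ be the set of $x\in\Gamma_T$ from which $Z|_{[0,\sigma]}$ has a lift $\gamma^x$. Put $\phi(x)=\gamma_\sigma^x$ on $A$, and let $\phi$ equal a fixed point of $\Gamma_t$ elsewhere. On a fixed time interval, existence of a lift is an open condition on the starting point and the path, and the endpoint depends continuously on both. Applied to the stopped path, this gives joint measurability.

Almost surely $Z$ avoids a given countable set at all positive times. By Lemma \ref{lem_lift}, $\PP(x\in A)=1$ for each $x\in\Gamma_T$. By Fubini's theorem, $\mu_T(A)=1$ almost surely.

Fix a path $Z$ with $\mu_T(A)=1$. Near any $x\in A$, the endpoint map is a finite composition of maps $z\mapsto H^{-1}(H(z)+\text{const})$. It is therefore conformal there and preserves the length element $|h|\,|dz|$. It is injective on $A$, since distinct lifts never meet. By \eqref{levelmeasure}, the image of $\mu_T$ is the restriction of $\mu_t$ to $\phi(A)$. This image has mass one, so it equals $\mu_t$.

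Now fix $x\ne y$ in $\Gamma_T$. The paths $\gamma^x,\gamma^y$ are adapted, never meet, and are locally holomorphic functions of $Z$. By It\^o's formula $d\gamma^x=dZ/h(\gamma^x)$, and likewise for $\gamma^y$. Hence
$$
V_s:=\log|\gamma^x_s-\gamma^y_s|-T-\re Z_s
$$
satisfies
$$
dV=\re\bigg[\bigg(\frac{1/h(\gamma^x)-1/h(\gamma^y)}{\gamma^x-\gamma^y}-1\bigg)dZ\bigg],
$$
and $V_{s\wedge\sigma}$ is a continuous local martingale. There is a constant $C_K$ with $|z|\le C_Ke^{g(z)}$ on $\C$, and at time $s$ both lifts lie on the level $T+\re Z_s$. Thus $V\le\log(2C_K)$. Localization and Fatou's lemma give $\E V_\sigma\ge V_0$, which is \eqref{transport}.
\end{proof}

We now drop the assumption of regularity. For any $K$, the function $\exp(g+i\tilde g)$, where $\tilde g$ is a harmonic conjugate, is conformal near infinity. So for large $T$ the set $K_T$ is bounded by an analytic Jordan curve, and its Green function is $(g-T)^+$.

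\begin{lemma}\label{lem_mono}
For every $K$ of positive capacity there are arbitrarily large $T$ such that $M_N(K)\succeq M_N(K_T)$ for all $N$ and all multiplicities.
\end{lemma}

\begin{proof}
We first note that if compact sets $F_j$ decrease to a set $F$ of positive capacity, then
\begin{equation}\label{cont}
\E\Phi(M_N(F_j))\to\E\Phi(M_N(F))\quad\text{for continuous }\Phi .
\end{equation}
Indeed, $\cp F_j\to\cp F$ and $\mu_{F_j}\to\mu_F$ weakly, by semicontinuity of the energy and uniqueness of the equilibrium measure. Moreover, by Dini's theorem, $\log\max_{F_j}|P_N|\to\log\max_F|P_N|$ uniformly over all choices of roots in $F_1$.

Suppose that $K$ is regular, and take $t,T,\phi$ as in Lemma \ref{lem_transport}. Let $x_1,\ldots,x_N$ be i.i.d. with law $\mu_T$ and independent of $\phi$. Given $\phi$, the points $\phi(x_k)$ are i.i.d. with law $\mu_t$, so the same holds unconditionally. Use the $x_k$ to define $M_N(K_T)$ and the $\phi(x_k)$ to define $M_N(K_t)$.

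Fix the $x_k$, and let $x^*\in\Gamma_T$ maximize $\prod_k|z-x_k|^{n_k}$ over $K_T$. It differs from every $x_k$. Evaluating the second polynomial at $\phi(x^*)$ and using \eqref{transport}, we get
\begin{align*}
\E\big[M_N(K_t)\mid x_1,\ldots,x_N\big]
&\ge\sum_kn_k\big(\E_\phi\log|\phi(x^*)-\phi(x_k)|-t-\log\cp K\big)\\
&\ge\sum_kn_k\big(\log|x^*-x_k|-T-\log\cp K\big)=M_N(K_T).
\end{align*}
Thus $M_N(K_t)\succeq M_N(K_T)$. As $t\downarrow0$ the sets $K_t$ decrease to $\C\setminus\Omega$, and \eqref{cont} gives $M_N(K)\succeq M_N(K_T)$.

For general $K$, the sets $F_j=\{z:\dist(z,K)\le1/j\}$ are regular and decrease to $K$. Their Green functions $g_j$ increase to $g$ on $\Omega$ and vanish outside $\Omega$. Take any $T>\sup_{\C\setminus\Omega}g$ outside the countable set of critical values of the $g_j$. Then $M_N(F_j)\succeq M_N(\{g_j\le T\})$, and the sets $\{g_j\le T\}$ decrease to $K_T$. Apply \eqref{cont} to both sides.
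\end{proof}

\subsection{Analytic Curves}\label{sec_curves}

Let $K$ have capacity one and be bounded by an analytic Jordan curve. Its exterior map $\Psi(u)=u+b_0+\sum_{j\ge1}b_ju^{-j}$ is univalent in a neighbourhood of $\{|u|\ge1\}$ and carries $m$ to $\mu_K$. We have
\begin{equation}\label{quotient}
\frac{\Psi(u)-\Psi(v)}{u-v}=1-\sum_{p,q\ge1}b_{p+q-1}u^{-p}v^{-q}
=\exp\Big(-\sum_{p,q\ge1}c_{pq}u^{-p}v^{-q}\Big),
\end{equation}
where the Grunsky coefficients $c_{pq}$ decay exponentially in $p+q$. For $\alpha,u,v\in\T$ put
$$
k_\alpha(u,v):=\log|\Psi(\alpha u)-\Psi(\alpha v)|=\log|u-v|-\re\sum_{p,q\ge1}c_{pq}\alpha^{-p-q}u^{-p}v^{-q}.
$$
The average of $k_\alpha(u,v)$ over $\alpha$ is $\log|u-v|$, and its average over $v$ is zero. For a positive measure $\xi$ on $\T$ with finite support, define
$$
D(\xi):=\int\Big(\max_{u\in\T}\int k_\alpha(u,v)\,d\xi(v)\Big)dm(\alpha)-\max_{u\in\T}\int\log|u-v|\,d\xi(v).
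$$
An average of maxima is at least the maximum of the average. Together with the series for $k_\alpha$, this gives
\begin{equation}\label{Dbounds}
0\le D(\xi)\le\sum_{p,q\ge1}|c_{pq}|\,\Big|\int v^{-q}\,d\xi(v)\Big| .
\end{equation}

\begin{lemma}\label{lem_curve}
For such a set $K$ we have $M_N(K)\succeq M_N(\T)$. If $K$ is not a disc, there is $\delta>0$ such that $\E M_N(K)\ge\E M_N(\T)+\delta s_N$ for all $N$ and all multiplicities.
\end{lemma}

\begin{proof}
Let $\alpha,v_1,\ldots,v_N$ be independent and uniform on $\T$, and let $\xi=\sum_ka_k\delta_{v_k}$. Use the roots $v_k$ on $\T$ and the roots $\Psi(\alpha v_k)$ on $K$. The latter are i.i.d. with law $\mu_K$, and
$$
\E\big[M_N(K)\mid v_1,\ldots,v_N\big]=M_N(\T)+s_ND(\xi).
$$
This proves the first claim. Now suppose that $K$ is not a disc. We must bound $\E D(\xi)$ from below independently of the weights.

We begin with roots that lie close together; this step is a variant of \cite[Lemma 4.1]{PR}. Define $\eta$ by
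$$
2\eta=\int\max_{u\in\T,\ \re u\le0}k_\alpha(u,1)\,dm(\alpha)-\log2 .
$$
The choice $u=-1$ shows that $\eta\ge0$. If $\eta=0$, then by continuity $u=-1$ is a maximizer for every $\alpha$. Differentiating in $\arg u$ gives
$$
\im\sum_{p,q\ge1}(-1)^pp\,c_{pq}\alpha^{-p-q}=0\qquad(\alpha\in\T),
$$
so $\sum_{p+q=n}(-1)^pp\,c_{pq}=0$ for every $n$. Let $l\ge1$ be the least index with $b_l\ne0$. By \eqref{quotient}, $c_{pq}=b_l$ whenever $p+q=l+1$. As $\sum_{p=1}^l(-1)^pp\ne0$, this is a contradiction. Hence $\eta>0$.

By uniform continuity there is an arc $A$ about $1$ such that $|k_\alpha(u,v)-k_\alpha(u,1)|\le\eta$ whenever $v\in A$, $\re u\le0$ and $\alpha\in\T$. Since $\log|u-v|\le\log2$, it follows that
\begin{equation}\label{cluster}
D(\xi')\ge\eta\,\xi'(A)\quad\text{for every $\xi'$ supported in }A .
\end{equation}

Next we change the law of the roots so that some of them cluster in $A$. With $C_0$ from \eqref{circlebound}, let
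$$
\kappa=1+C_0^2/(2\eta^2),\qquad\pi_k=\min(1,\kappa a_k).
$$
Under a new probability $\QQ$, mark the index $k$ with probability $\pi_k$, and take $v_k$ uniform on $A$ if $k$ is marked and uniform on $\T$ otherwise. Do this independently for each $k$. Write $\xi=\xi'+\xi''$ for the marked and unmarked parts.

Condition on the marks and on the marked points. In the first term of $D(\xi)$, choose for each $\alpha$ a point $u$ that is optimal for $\xi'$. The contribution of $\xi''$ at this point has conditional mean zero. In the second term, use subadditivity of the maximum and \eqref{circlebound}. We find that the conditional mean of $D(\xi)$ is at least
$$
D(\xi')-C_0\Big(\sum_{k\text{ unmarked}}a_k^2\Big)^{1/2}.
$$
Let $y^2=\sum_{a_k<1/\kappa}a_k^2$, with $y\ge0$. Every unmarked index occurs in this sum, and $\E_\QQ\,\xi'(A)=\sum_k\pi_ka_k\ge\kappa y^2+1-y^2$. By \eqref{cluster},
$$
\E_\QQ D(\xi)\ge\eta+\eta(\kappa-1)y^2-C_0y=\frac\eta2+\frac{(\eta-C_0y)^2}{2\eta}\ge\frac\eta2 .
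$$

Finally we return to the uniform law. The density of $(v_k)$ under $\QQ$ is $L=\prod_k\big(1-\pi_k+\pi_k\1_A(v_k)/m(A)\big)$, and
$$
\E L^2\le\prod_k\big(1+\pi_k^2/m(A)\big)\le e^{\kappa^2/m(A)} .
$$
Also $\E|\sum_ka_kv_k^{-q}|^4\le2$ for $q\ge1$, so \eqref{Dbounds} gives $\|D(\xi)\|_4\le2\sum|c_{pq}|$. By H\"older's inequality,
$$
\eta/2\le\E\big[LD(\xi)\big]\le\|L\|_2\,\|D(\xi)\|_4^{2/3}\,\big(\E D(\xi)\big)^{1/3}.
$$
The first two factors are bounded in terms of $K$ alone, and the lemma follows.
\end{proof}

\subsection{The Main Result}

\begin{theorem}[Extremality of the Circle]\label{thm_main}
Let $K\subset\C$ be a compact set of positive capacity, and let the roots be i.i.d. with law $\mu_K$. For every $N\ge1$, all positive integers $n_1,\ldots,n_N$ and every nondecreasing convex $\Phi:\R\to\R$,
$$
\E\,\Phi(M_N(K))\ge\E\,\Phi(M_N(\T)).
$$
If $\mu_K$ is not the uniform distribution on a circle, there is $\delta>0$, depending only on $K$, such that
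$$
\E M_N(K)\ge\E M_N(\T)+\delta s_N .
$$
\end{theorem}

\begin{proof}
Take a large $T$ from Lemma \ref{lem_mono}, and apply Lemma \ref{lem_curve} to $K_T$ rescaled to capacity one. This proves the first inequality, and also the second unless $K_T$ is a disc.

Suppose that $K_T$ is a disc with center $b$. Then $g(z)=\log(|z-b|/\cp K)$ near infinity, and hence on $\Omega\setminus\{b\}$. Since $g>0$ on $\Omega$, the set $\C\setminus\Omega$ contains the disc $B(b,\cp K)$. These two sets have the same capacity. By uniqueness of the equilibrium measure, $\mu_K=\mu_{\C\setminus\Omega}$ is uniform on the boundary of that disc.
\end{proof}

It follows that there are absolute constants $0<c<C$ such that
$$
c\,s_N\le\E M_N(K)\le C\,s_N
$$
for every continuum $K$, every $N$ and all multiplicities. The upper bound is Lemma \ref{lem_upper}. For the lower bound it suffices to take $K=\T$. There $\E\max X_N\ge\E X_N(1)^+=\frac12\E|X_N(1)|$, which is bounded below because $X_N(1)$ has variance $\pi^2/12$ and a bounded fourth moment.

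Nothing is gained asymptotically by choosing another law for the roots on the outer boundary. Some restriction on the support is needed, since roots at the center of a disc give excess zero.

\begin{corollary}\label{cor_all}
Let $K$ be compact with positive capacity, and let the roots be i.i.d. with any law $\nu$ on $\partial\Omega$. If \eqref{feller} holds, then
$$
\liminf_{N\to\infty}\frac1{s_N}\,\E\Big(\log\max_K|P_N|-d_N\log\cp K\Big)\ge\sqrt{\pi^3/8}.
$$
Equality holds for $K=\T$ and $\nu=m$. The inequality is strict unless $\nu$ is uniform on a circle.
\end{corollary}

\begin{proof}
For $\nu=\mu$, combine Theorem \ref{thm_main} with \eqref{constant}. Let $\nu\ne\mu$ and $U(z)=\int\log|z-w|\,d\nu(w)-\log\cp K$. Suppose that $U\le0$ on $K$. The function $U-g$ is harmonic in $\Omega\cup\{\infty\}$, vanishes at infinity, and has upper limit at most zero at each boundary point. By the maximum principle it vanishes identically. Carleson's unicity theorem \cite[Theorem II.4.13]{ST} states that probability measures on $\partial\Omega$ with the same potential in $\Omega$ coincide, so this is impossible.

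Hence $U(z_0)>0$ for some $z_0\in K$, and the expectation is at least $d_NU(z_0)$. Since $d_N/s_N\ge s_N/\max_kn_k\to\infty$, the limit is infinite.
\end{proof}

\section{Examples}

We first note that the convex order in Theorem \ref{thm_main} cannot be strengthened to stochastic domination. The ellipse with semi-axes $1.1$ and $0.9$ has capacity one, and its greatest distance from an end of the minor axis is $1.8$. So for $N=n_1=1$ we have $M_1(K)<\log2=M_1(\T)$ with positive probability.

The remaining examples concern Theorem \ref{thm_limit}. They are Cantor sets obtained by composing quadratic maps, a variant of the construction of Goncharov \cite{Gon}. Let $\lambda_j\ge3$ satisfy $\sum_{j\ge1}2^{-j}\lambda_j<\infty$, and put $\Lambda_n=\lambda_1+\cdots+\lambda_n$, with $\Lambda_0=0$. For each sequence of signs $\epsilon_j=\pm1$, the equations
$$
x_{j-1}=\epsilon_j\sqrt{1+e^{-\lambda_j}x_j},\qquad j\ge1,
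$$
have a unique solution with all $x_j\in[-2,2]$, because the maps involved are uniform contractions. It satisfies $0.9\le|x_j|\le1.1$. The point $x=x_0$ depends continuously on the signs and determines them. These points therefore form a Cantor set $K(\lambda)\subset\R$.

Let $\mu$ be the law of $x$ for independent uniform signs. A \emph{cell} of level $j$ is obtained by fixing the first $j$ signs, and has mass $2^{-j}$. For $x\ne y$, let $n(x,y)\ge0$ be the number of initial signs that they share.

\begin{lemma}\label{lem_cantor}
The set $K(\lambda)$ is regular, its equilibrium measure is $\mu$, and $\log\cp K(\lambda)=-\sum_j2^{-j}\lambda_j$. For distinct $x,y\in K(\lambda)$,
\begin{equation}\label{kernel}
\log|x-y|=-\Lambda_{n(x,y)}+R(x,y),\qquad-n(x,y)\le R(x,y)\le1 .
\end{equation}
Moreover, $\int R(x,y)\,d\mu(y)=0$ for every $x\in K(\lambda)$.
\end{lemma}

\begin{proof}
We have $x_j-y_j=e^{\lambda_j}(x_{j-1}-y_{j-1})(x_{j-1}+y_{j-1})$. With $n=n(x,y)$, this gives the identity in \eqref{kernel} with
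$$
R(x,y)=\log|x_n-y_n|-\sum_{j=1}^n\log|x_{j-1}+y_{j-1}| .
$$
Each of these logarithms lies in $[0,1]$, which proves the bounds on $R$.

Fix $x$ and put $U_j=\int\log|x_j-y_j|\,d\mu(y)$. Since $\mu\{y:n(x,y)\ge i\}=2^{-i}$, formula \eqref{kernel} for the shifted sequence gives $|U_j|\le2+\sum_{i\ge1}2^{-i}\lambda_{j+i}$. Hence $2^{-j}U_j\to0$. The law of $y_{j-1}$ is symmetric, so
$$
U_{j-1}=\frac12\int\log|x_{j-1}^2-y_{j-1}^2|\,d\mu(y)=\frac{U_j-\lambda_j}2 .
$$
Thus $U_0=-\sum_j2^{-j}\lambda_j$ at every point of $K(\lambda)$. A probability measure on a compact set whose potential is a finite constant on the whole set is its equilibrium measure. The set is then regular, and the constant is the logarithm of its capacity. The last claim follows from $\int\Lambda_{n(x,y)}\,d\mu(y)=\sum_j2^{-j}\lambda_j$.
\end{proof}

On any regular set, simple roots give $M_N(K)=o(N)$ almost surely. Indeed, by the law of large numbers and equicontinuity, $\limsup M_N(K)/N$ is at most $\max_{z\in K}\int\ell_\rho(z,w)\,d\mu(w)-\log\cp K$, and this tends to zero with $\rho$ by Dini's theorem. Our last theorem shows that neither this bound nor the gauge $\chi$ in \eqref{test} can be improved.

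\begin{theorem}[Sharpness]\label{thm_cantor}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\theta_N>0$ and $\theta_N\to0$. There is a regular Cantor set $K\subset\R$ such that, when all $n_k=1$, almost surely $M_N(K)\ge\theta_NN$ for all large $N$.
\item[(b)] Let $\psi$ be positive and nondecreasing on $(0,1]$, with $\psi(x)=o(\chi(x))$ as $x\to0$. There is a regular Cantor set $K\subset\R$ with
$$
\int_0^1\psi(\omega(r))\frac{dr}r<\infty\qquad\text{and}\qquad\sup_{x\in K}\int\log^2|x-y|\,d\mu_K(y)<\infty,
$$
such that $M_N(K)/s_N\to\infty$ in probability whenever \eqref{feller} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The numbers $t_j=\sup_{N\ge2^{j-1}}(\theta_N+N^{-1/4})$ decrease to zero. Take $K=K(\lambda)$ with $\lambda_j=3+2^j(t_j-t_{j+1})$. Let $N_j(x)$ be the number of the roots $z_1,\ldots,z_N$ in the cell of level $j$ that contains $x$. By Lemma \ref{lem_cantor}, if $x\in K$ is not a root, then
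\begin{equation}\label{split}
\log|P_N(x)|-N\log\cp K=\sum_{j\ge1}\lambda_j\big(N2^{-j}-N_j(x)\big)+\sum_{k=1}^NR(x,z_k).
\end{equation}

Define $l$ by $2^{l-1}\le N<2^l$, and fix a deterministic set $S_l$ with one point in each cell of level $l$. Descend through the cells, always choosing a subcell that contains at most half of the roots in the current cell. This leads to a point $x\in S_l$ with $N_j(x)\le N2^{-j}$ for $j\le l$. In particular $N_j(x)=0$ for $j\ge l$. At this point the first sum in \eqref{split} is at least
$$
N\sum_{j\ge l}2^{-j}\lambda_j\ge Nt_l\ge\theta_NN+N^{3/4}.
$$

For each fixed $x$, the variables $R(x,z_k)$ are i.i.d. and centered. By \eqref{kernel}, each of their moments is bounded uniformly in $x$. The sixteenth moment of their sum is therefore $O(N^8)$. Since $|S_l|\le2N$,
$$
\PP\Big(\max_{x\in S_l}\Big|\sum_{k=1}^NR(x,z_k)\Big|>N^{3/4}\Big)=O(N^{-3}).
$$
The Borel--Cantelli lemma proves (a).

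(b) Choose $j_1<j_2<\cdots$ with $j_i\ge i^6$ and $\psi(2^{-j_i})\le i^{-3}2^{-j_i/2}\sqrt{j_i}$. Take $K=K(\lambda)$, where
$$
\lambda_{j_i}=3+i\,2^{j_i/2}/\sqrt{j_i}
$$
and $\lambda_j=3$ for all other $j$. Then $\sum_j2^{-j/2}\lambda_j<\infty$. By \eqref{kernel} and Minkowski's inequality, the functions $\log|x-\cdot|$ with $x\in K$ are bounded in $L^2(\mu)$.

By \eqref{kernel}, distinct cells of level $j$ are at distance at least $2r_j$, where $r_j=\frac12e^{-\Lambda_{j-1}-(j-1)}$. Hence $\omega(r)\le2^{-j}$ for $r<r_j$, and
$$
\int_0^{1/2}\psi(\omega(r))\frac{dr}r\le\sum_j(\lambda_j+1)\psi(2^{-j})\le4\sum_j\psi(2^{-j})+\sum_ii^{-2}<\infty .
$$

Let $j=j_i$, and let $S_j$ contain one point from each cell of level $j$. Take distinct $x,x'\in S_j$. For $y$ in the cell of $x$, \eqref{kernel} gives $\log|x'-y|-\log|x-y|\ge\lambda_j-j$. The two logarithms have the same mean. So for large $i$,
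$$
\|G_K(x)-G_K(x')\|_2\ge2^{-j/2}(\lambda_j-j)\ge\frac i{2\sqrt j}.
$$
Sudakov's inequality \cite[Theorem 3.18]{LT} states that $n$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\beta$ have expected maximum at least $c\beta\sqrt{\log n}$, with $c>0$ absolute. As $|S_j|=2^j$, it gives $\E\max_{S_j}G_K\ge c'i$ for some $c'>0$. By the Gaussian Poincar\'e inequality, the variance of this maximum is at most $\sup_x\operatorname{Var}G_K(x)<\infty$. Thus $\max_{S_{j_i}}G_K\to\infty$ in probability.

Under \eqref{feller}, the finite dimensional limits give, for every $u$ and $i$,
$$
\limsup_{N\to\infty}\PP\big(M_N(K)/s_N\le u\big)\le\PP\big(\max_{S_{j_i}}G_K\le u\big).
$$
Letting $i\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration inequalities using the entropy method}, Ann. Probab. 31 (2003), 1583--1614.

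\bibitem{Dem} J.-P. Demailly, \emph{Mesures de Monge--Amp\`ere et caract\'erisation g\'eom\'etrique des vari\'et\'es alg\'ebriques affines}, M\'em. Soc. Math. France 19 (1985).

\bibitem{Gon} A. Goncharov, \emph{Weakly equilibrium Cantor-type sets}, Potential Anal. 40 (2014), 143--161.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{PR} I. E. Pritsker and S. Ruscheweyh, \emph{Inequalities for products of polynomials I}, Math. Scand. 104 (2009), 147--160.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{TW} G. H. Tucci and P. A. Whiting, \emph{Asymptotic results for random polynomials on the unit circle}, Probab. Math. Statist. 34 (2014), 181--197; arXiv:1211.3958.

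\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Wat} G. S. Watson, \emph{Goodness-of-fit tests on a circle}, Biometrika 48 (1961), 109--114.

\end{thebibliography}

\end{document}
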